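# Burer–Monteiro Factorization versus the Lasserre Hierarchy for Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank positive semidefinite matrix can be recovered from linear measurements by semidefinite programming (SDP) or by local search on its Burer–Monteiro (B-M) factorization. Yalcin, Ma, Lavaei and Sojoudi found rank-one problems on which B-M works and the SDP fails. Those problems have no restricted isometry property, and the second level of the Lasserre hierarchy solves them. We give a much stronger separation and find the exact isometry constant at which it begins. Measurements are noiseless, and the constant is taken over differences of positive semidefinite matrices of rank at most $r$.

Below $2/3$, trace minimization always succeeds. For every bound above $2/3$ and every large matrix size $n$, there is an operator meeting that bound, with $O(n)$ measurements, on which least-squares B-M has no spurious second-order critical point for any rank-one ground truth. Yet for every fixed linear cost, the hierarchy fails to recover some ground truth uniquely through $\Omega(\log n/\log\log n)$ levels. For the trace cost, the separation extends to every rank $r$ when $n/r$ is large, with $n/r$ in place of $n$ in the number of levels.

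## 1 Introduction

Phase retrieval, matrix completion and related recovery tasks are instances of matrix sensing. We are given a linear operator $\mathcal A:\mathbb S^n\to\mathbb R^m$ on symmetric matrices and the vector $b=\mathcal A(M^*)$. The ground truth $M^*$ lies in the set $\mathcal M_r$ of positive semidefinite (PSD) matrices of rank at most $r$, and the task is to find it.

Yalcin et al. (2022) showed that neither the SDP method nor the B-M method dominates the other on this task. Their examples in favor of B-M leave open whether the SDP catches up once the operator is well conditioned, the objective is tuned to the operator, or the relaxation is strengthened. We show that B-M can keep its advantage when all three changes are made together.

### 1.1 Problem Formulation

The SDP method solves
$$\min_{M\succeq0}\ \operatorname{tr}M\quad\text{s.t.}\quad\mathcal A(M)=b. \tag{1}$$
The B-M method applies local search to
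$$\min_{X\in\mathbb R^{n\times r}}\ f(X)=\tfrac14\|\mathcal A(XX^T)-b\|^2. \tag{2}$$

**Definition 1 (Benign operator).** The operator $\mathcal A$ is *$K$-benign* if, for every $M^*\in\mathcal M_r$ and $\xi\ge0$, every $X$ with $\|\nabla f(X)\|_F\le\xi$ and $\nabla^2f(X)\succeq-\xi I$ satisfies
$$\|XX^T-M^*\|_F^2\le K\xi\,(1+\|X\|_F+\operatorname{tr}M^*).$$

The case $\xi=0$ says that (2) has no spurious second-order critical point. The case $\xi>0$ covers the approximate critical points that algorithms such as cubic regularization return (Nesterov and Polyak 2006).

The hierarchy of Lasserre (2001) strengthens (1). A *pseudo-expectation of level $d$* is a linear functional $\tilde{\mathbb E}$ on real polynomials of degree at most $2d$ that is nonnegative on squares and has $\tilde{\mathbb E}1=1$. It *satisfies* an equation $q=0$ if $\tilde{\mathbb E}[pq]=0$ whenever $\deg(pq)\le2d$. For a cost $C\in\mathbb S^n$, level $d$ of the hierarchy is the semidefinite program
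$$\min_{\tilde{\mathbb E}\text{ of level }d}\ \langle C,\tilde{\mathbb E}[XX^T]\rangle\quad\text{s.t.}\quad\tilde{\mathbb E}\text{ satisfies }\mathcal A(XX^T)=b. \tag{3}$$
We call $\tilde{\mathbb E}[XX^T]$ the *output*. The program *recovers* $M^*$ if $M^*$ is its only optimal output. Every feasible output is feasible for (1), and $M^*$ is a feasible output at every level. Level one with $C=I$ is equivalent to (1).

### 1.2 Background and Related Work

Let $\mathcal D_r=\mathcal M_r-\mathcal M_r$. This is the set of symmetric matrices with at most $r$ positive and at most $r$ negative eigenvalues.

**Definition 2 (Isometry constants).** For $\mathcal A\neq0$, let $\alpha$ and $\beta$ be the minimum and maximum of $\|\mathcal A(E)\|^2$ over $E\in\mathcal D_r$ with $\|E\|_F=1$. The *secant constant* is $\hat\delta_r=(\beta-\alpha)/(\beta+\alpha)$. The constant $\delta_{2r}$ is defined in the same way using all symmetric matrices of rank at most $2r$.

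Thus $\delta_{2r}$ is the usual restricted isometry (RIP) constant on symmetric matrices after the best rescaling of $\mathcal A$, and $\hat\delta_r\le\delta_{2r}$. The secant constant measures how much $\mathcal A$ distorts distances between possible ground truths. It is the form of RIP used for general cones by Traonmilin and Gribonval (2018).

Cai and Zhang (2014) proved that $\delta_{2r}<1/\sqrt2$ is a sharp sufficient condition for nuclear norm minimization. Yalcin et al. (2022) gave a bound for (1) that tends to one as $r\to n/2$, but it exceeds $1/2$ only when $n<3r$. For (2), the sharp bound is $\delta_{2r}<1/2$ (Zhang 2021). McRae and Zhang (2026) treat the regularized problem, and McRae (2026) requires upper isometry only on a tangent space. These results concern each method on its own.

The closest separation is that of Yalcin et al. (2022), for rank-one completion on a chain with a loop and on odd cycles. Cosse and Demanet (2018) showed that two levels of the hierarchy solve uniquely determined rectangular rank-one completion problems with nonzero entries.

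We use three earlier ideas.

- Lemma 1 is a real subspace version of the lower bound of Harrow, Natarajan and Wu (2019) for quantum separability. It combines the parity instances of Grigoriev (2001) and Schoenebeck (2008) with the amplification method of Harrow and Montanaro (2013). We prove the form we need and claim no novelty for the number of levels.
- Theorem 1 adapts the sparse averaging argument of Cai and Zhang (2014).
- Lemma 2 uses rank-one escape directions, as in Ha, Liu and Barber (2020) and Zhang (2021).

### 1.3 Our Contributions

1. We prove that (1) recovers every ground truth when $\hat\delta_r<2/3$ (Theorem 1). In this range B-M has no advantage in exact recovery.

2. For $r=1$, every $\varepsilon>0$ and all large $n$, we construct a benign operator with $\hat\delta_1\le2/3+\varepsilon$ on which no cost $C$ makes (3) recover all ground truths, through $\Omega(\log n/\log\log n)$ levels (Theorem 2). The cost may depend on $\mathcal A$, but not on $b$. This is the main result.

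3. For the trace cost, we prove a separation at the same threshold for every rank, provided that $n/r$ is large (Theorem 3).

Both constructions also have $\delta_{2r}\le3/4+\varepsilon$.

## 2 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. A tuple of vectors and matrices carries the Euclidean norm of all its entries. Adjoints are marked by $*$, except in the symbol $M^*$. The symbols $\oplus$, $\otimes$ and $\operatorname{adj}$ denote the direct sum, the Kronecker product and the adjugate. All projectors are orthogonal. The coordinates of $\mathbb R^{N+1}$ are numbered $0,\dots,N$, with basis vectors $e_0,\dots,e_N$. The constants in $O(\eta)$ are absolute.

## 3 Advantages of the SDP Approach

We first check that the known separation disappears at level two. The argument is a symmetric form of the propagation used by Cosse and Demanet (2018).

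**Example 1.** Let $M^*=zz^T$ with all $z_i\ne0$, and observe its entries on a connected non-bipartite graph, with loops allowed. This includes the chains and cycles of Yalcin et al. (2022). In the variables $y_i=x_i/z_i$, each edge gives an equation $y_iy_j=1$. For a walk $i,j,k$ and any vertex $l$, a feasible pseudo-expectation of level two has
$$\tilde{\mathbb E}[y_ly_i]=\tilde{\mathbb E}[y_ly_iy_jy_k]=\tilde{\mathbb E}[y_ly_k].$$
Any two vertices are joined by an even walk, so $\tilde{\mathbb E}[y_ly_i]$ does not depend on $i$. It equals one when $i$ is adjacent to $l$. Hence $M^*$ is the only feasible output.

For well-conditioned operators, level one already suffices.

**Theorem 1.** *If $\hat\delta_r<2/3$, then every $M^*\in\mathcal M_r$ is the unique solution of (1). Consequently, every level of (3) with $C=I$ recovers it.*

All remaining proofs are in the appendices.

## 4 Advantages of the B-M Method

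The constructions start from a subspace whose elements are all far from rank one, although the hierarchy cannot rule out a rank-one element.

**Lemma 1.** *For every $\eta\in(0,1)$ there is $c>0$ such that, for all large $N$, some subspace $\mathcal K\subset\mathbb S^N$ with projector $\mathcal P$ has the following properties.*

*i) Every $Z\in\mathcal K$ satisfies $\|Z\|\le\eta\|Z\|_F$.*

*ii) A pseudo-expectation in $y\in\mathbb R^N$, of level at least $c\log N/\log\log N$, satisfies $\|y\|^2=1$ and $(I-\mathcal P)(yy^T)=0$.*

By duality, property i) gives
$$\|\mathcal PW\|_F^2\le\eta^2\operatorname{rank}(W)\|W\|_F^2. \tag{4}$$

### 4.1 B-M Succeeds While Every Linear Cost Fails

The next example shows the mechanism at a single ground truth.

**Example 2.** For $W=\begin{pmatrix}W_{00}&w^T\\w&W'\end{pmatrix}\in\mathbb S^{N+1}$, define
$$\mathcal B(W)=\Big(\sqrt{2/3}\,\operatorname{tr}W,\ \ w,\ \ W'-\mathcal PW'\Big).$$
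For the ground truth $e_0e_0^T$ and the point $x=(t,y)$, the squared residual is
$$\tfrac23(t^2+\|y\|^2-1)^2+t^2\|y\|^2+\|(I-\mathcal P)(yy^T)\|_F^2.$$
The pseudo-expectation of Lemma 1, with $t=0$, satisfies all the measurements. Its output has trace one and is orthogonal to the ground truth.

At an actual vector $y$, however, the last term lies between $(1-\eta^2)\|y\|^4$ and $\|y\|^4$. If we replace it by $\|y\|^4$, the best points with $t=0$ have $\|y\|^2=2/5$. The coefficient of $t^2$ there is $-2/5$, so these points are strict saddles.

This example is not enough for our purpose. The cost $-e_0e_0^T$ removes the failure, and we have examined B-M at only one ground truth. We therefore overlap many copies of $\mathcal B$ so that the true and false solutions have the same sum. No linear cost can then prefer the true solution in every copy.

**Theorem 2.** *There is an absolute constant $K$ such that, for every $\varepsilon>0$, the following holds with constants $c,L>0$ depending only on $\varepsilon$. For $r=1$ and every $n\ge L$, there is an operator $\mathcal A:\mathbb S^n\to\mathbb R^m$ with $m\le Ln$ such that:*

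*i) $\hat\delta_1\le2/3+\varepsilon$ and $\delta_2\le3/4+\varepsilon$.*

*ii) $\mathcal A$ is $K$-benign.*

*iii) For every $C\in\mathbb S^n$, there is a ground truth $M^*=zz^T$ with $\|z\|=1$ for which every level $d\le c\log n/\log\log n$ of (3) has a feasible output $M$ with*
$$\langle M,M^*\rangle=0\qquad\text{and}\qquad\langle C,M\rangle\le\langle C,M^*\rangle.$$

By Theorem 1, the constant $2/3$ cannot be lowered. The operator also lies outside the range $\delta_2<1/2$, so part ii) needs its own criterion.

**Lemma 2.** *Suppose that $\alpha\|E\|_F^2\le\|\mathcal A(E)\|^2\le\beta\|E\|_F^2$ on $\mathcal D_r$, with $\alpha>0$. For $X$ of rank $r$ and $M^*\in\mathcal M_r$, let $x=Xv$, where $v$ is a unit right singular vector for the smallest singular value of $X$. Let $Q$ be the projector onto $\ker X^T$, and let $QM^*Q=\sum_iw_iw_i^T$ be a spectral decomposition. Suppose that some $\rho<2$ satisfies*
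$$\sum_i\|\mathcal A(xw_i^T+w_ix^T)\|^2\le\rho\,\|\mathcal A(XX^T-M^*)\|^2 \tag{5}$$
*for all such $X$ and $M^*$. Then $\mathcal A$ is $K$-benign, with $K$ depending only on $\alpha$, $\beta$ and $\rho$.*

For $r=1$, both matrices in (5) are supported on one plane. It is therefore enough to control the operator one plane at a time. Define
$$q(W)=\tfrac23(\operatorname{tr}W)^2-\|We_0\|^2,$$
so that
$$\|\mathcal B(W)\|^2=\|W\|_F^2+q(W)-\|\mathcal PW'\|_F^2. \tag{6}$$
The next lemma is the central estimate. It applies however a plane is shared among the copies of $\mathcal B$.

**Lemma 3.** *Let $A_j\in\mathbb R^{(N+1)\times2}$ be finitely many matrices with $\sum_jA_j^TA_j\preceq I_2$. For $E\in\mathbb S^2$, put*
$$h(E)=\|E\|_F^2+\sum_jq(A_jEA_j^T).$$

*i) We have $\frac13\|E\|_F^2\le h(E)\le\frac73\|E\|_F^2$. If $\det E\le0$, then $h(E)\le\frac53\|E\|_F^2$.*

*ii) If $T\in\mathbb S^2$ has $\operatorname{tr}T=0$ and $\det T=\det E$, then $h(T)\le1.97\,h(E)$.*

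### 4.2 A Separation at Every Rank

For the trace cost, a simpler construction covers all ranks and makes the ground truth strictly suboptimal.

**Theorem 3.** *There is an absolute constant $K$ such that, for every $\varepsilon>0$, the following holds with constants $c,L>0$ depending only on $\varepsilon$. For all $r\ge1$ and $n\ge Lr$, there is an operator $\mathcal A:\mathbb S^n\to\mathbb R^m$ with $m\le Lnr$ such that:*

*i) $\hat\delta_r\le2/3+\varepsilon$ and $\delta_{2r}\le3/4+\varepsilon$.*

*ii) $\mathcal A$ is $K$-benign.*

*iii) For $M^*=I_r\oplus0$ and $C=I$, every level $d\le c\log(n/r)/\log\log(n/r)$ of (3) attains its minimum, and every optimal output is orthogonal to $M^*$.*

This limits the rank-dependent guarantee of Yalcin et al. (2022). As $n/r\to\infty$, no sufficient bound on $\delta_{2r}$ can exceed $3/4+o(1)$, even if (1) is replaced by any fixed level of its hierarchy.

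## 5 Conclusions

The secant constant $2/3$ is the threshold at which B-M can begin to outperform the SDP method. Below it, the basic relaxation recovers every ground truth. Above it, in large dimensions, B-M can solve every rank-one instance of an operator for which no fixed linear cost and no constant level of the hierarchy does so.

Several questions remain open. For the usual constant $\delta_{2r}$, the corresponding threshold lies between the Cai–Zhang value $1/\sqrt2$ and $3/4$, and we have not determined it. We show that the hierarchy fails at particular ground truths, and we do not show failure on an open set. We also do not know the largest number of levels for which Theorem 2 holds.

## A Appendices

### A.1 Proof of Theorem 1

Let $\alpha,\beta$ be as in Definition 2. The hypothesis says that $\beta<5\alpha$. Suppose that $M\ne M^*$ is feasible for (1) and $\operatorname{tr}M\le\operatorname{tr}M^*$. Write the spectral decomposition
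$$M^*-M=E_+-\sum_j\lambda_ju_ju_j^T,\qquad E_+\succeq0,\quad\lambda_j>0.$$
Since $M^*-M\preceq M^*$, the matrix $E_+$ has rank at most $r$. The trace inequality gives $\sum_j\lambda_j\le\operatorname{tr}E_+$, so $\theta=\operatorname{tr}E_+/r$ is positive.

The numbers $p_j=\min(1,\lambda_j/\theta)$ form a point of the polytope $\{0\le p_j\le1,\ \sum_jp_j\le r\}$, whose vertices are zero-one vectors. Hence there is a random set $J$ with $|J|\le r$ and $\Pr(j\in J)=p_j$. Define
$$D=E_+-\sum_{\lambda_j\ge\theta}\lambda_ju_ju_j^T,\qquad U=\theta\sum_{j\in J,\ \lambda_j<\theta}u_ju_j^T.$$
The set $J$ contains every $j$ with $\lambda_j\ge\theta$, so both $U$ and $2D-U$ lie in $\mathcal D_r$. We also have $\langle D,U\rangle=0$ and
$$\mu:=\mathbb E\|U\|_F^2\le\theta\sum_j\lambda_j\le r\theta^2\le\|E_+\|_F^2\le\|D\|_F^2.$$

Since $D-\mathbb EU=M^*-M$, we have $\mathcal A(D)=\mathbb E\mathcal A(U)$. Expanding the square gives $\mathbb E\|\mathcal A(2D-U)\|^2=\mathbb E\|\mathcal A(U)\|^2$. Thus $\alpha(4\|D\|_F^2+\mu)\le\beta\mu$, and
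$$4\alpha\|D\|_F^2\le(\beta-\alpha)\mu\le(\beta-\alpha)\|D\|_F^2.$$
As $D\ne0$, this contradicts $\beta<5\alpha$. ∎

### A.2 Proof of Lemma 1

We use the following theorem (Grigoriev 2001; Schoenebeck 2008). There are an integer $\Delta$ and a constant $c_0>0$ such that, for all large $N_0$, there is a system of $\ell=\Delta N_0$ equations $s_as_bs_c=\chi_{abc}$, with $\chi_{abc}=\pm1$, having two properties:

- Every $s\in\{\pm1\}^{N_0}$ violates at least $\ell/3$ of the equations.
- A pseudo-expectation of level at least $c_0N_0$ satisfies all the equations and all $s_a^2=1$.

**Step 1: a small gap.** Put $k=4\ell$. Let $\Lambda(s_0,s)$ be the vector with one block $(\chi_{abc}s_0,s_a,s_b,s_c)$ for each equation. Let $\mathcal K_0\subset\mathbb S^k$ consist of the matrices such that

- all columns lie in the range of the linear map $\Lambda$;
- all diagonal entries are equal;
- in each diagonal $4\times4$ block, the $(1,2)$ entry equals the $(3,4)$ entry.

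Substitute $v=\Lambda(1,s)/\sqrt k$, and note the identity
$$\chi s_a-s_bs_c=s_a(\chi-s_as_bs_c)+s_bs_c(s_a^2-1).$$
After losing one level, we obtain a pseudo-expectation of level $d_0=\Omega(k)$ that satisfies $\|v\|^2=1$ and the linear equations expressing $vv^T\in\mathcal K_0$.

We claim that every $Z$ in the complex span of $\mathcal K_0$ satisfies
$$\|Z\|^2\le\Big(1-\frac1{226k}\Big)\|Z\|_F^2. \tag{7}$$
Multiply $Z$ by a unit scalar so that its common diagonal entry $\mu$ is nonnegative. The Takagi factorization of a complex symmetric matrix gives $Z=ww^T+R$, where $w$ lies in the column space of $Z$, $\|w\|^2=\|Z\|$, and $\|R\|_F^2=\|Z\|_F^2-\|Z\|^2$. Write $w=\Lambda(t_0,t)$ and choose signs $\sigma_i$ with $\operatorname{Re}(\sigma_it_i)\ge0$. Replacing $w$ by $-w$ if needed, we take $\sigma_0=1$.

Consider an equation $s_as_bs_c=\chi$ that $\sigma$ violates. Suppose that every entry of the corresponding diagonal block of $R$ has modulus less than $\mu/4$. For $i\in\{0,a,b,c\}$, we then have $|t_i^2-\mu|<\mu/4$ and $|\sigma_it_i+\sqrt\mu|\ge\sqrt\mu$, so $|t_i-\sigma_i\sqrt\mu|<\sqrt\mu/4$. Hence $\chi t_0t_a$ and $t_bt_c$ lie within $9\mu/16$ of the opposite numbers $\chi\sigma_a\mu$ and $\sigma_b\sigma_c\mu$. They therefore differ by at least $7\mu/8$. But they lie within $\mu/4$ of two equal entries of $Z$, which is a contradiction.

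It follows that $\|R\|_F^2\ge\ell\mu^2/48$, and so
$$\|Z\|=\sum_i|w_i^2|\le4\ell\mu+2\sqrt\ell\,\|R\|_F\le30\sqrt\ell\,\|R\|_F.$$
Thus $\|Z\|^2\le225k\|R\|_F^2$, which implies (7).

**Step 2: amplification.** Identify matrices with vectors in $\mathbb C^k\otimes\mathbb C^k$, and let $P$ be the projector onto the complex span of $\mathcal K_0$. On $(\mathbb C^k)^{\otimes4}$, let $F_{13}$ and $F_{24}$ exchange the indicated factors. Put
$$S=\tfrac14(I+F_{13})(I+F_{24}),\qquad T=(P\otimes P)S(P\otimes P).$$
The matrix $T$ is real, and $0\preceq T\preceq I$.

For unit vectors $a,b\in\mathbb C^{k^2}$, let $A,B$ be the matrices of $Pa,Pb$. By (7) and $S\preceq\frac12(I+F_{13})$,
$$(a\otimes b)^*T(a\otimes b)\le\tfrac12\big(\|A\|_F^2\|B\|_F^2+\operatorname{tr}(AA^*BB^*)\big)\le\gamma:=1-\frac1{452k}.$$
By spectral decomposition, this proves the case $j=1$ of
$$\operatorname{tr}\big[T^{\otimes j}(U\otimes V)\big]\le\gamma^j\operatorname{tr}U\operatorname{tr}V\qquad(U,V\succeq0). \tag{8}$$
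Here $U$ and $V$ act on $(\mathbb C^{k^2})^{\otimes j}$, and the $i$th copy of $T$ acts on the $i$th factor of each.

A standard complex Gaussian vector $g$ satisfies $\mathbb E[gg^*\otimes gg^*]=I+F$, where $F$ exchanges the two factors. Hence $T=\mathbb E[G\otimes G]$, where $G=\frac12P(g_1g_1^*\otimes g_2g_2^*)P\succeq0$ and $g_1,g_2$ are independent copies of $g$. Let $U_G\succeq0$ be the partial trace of $(G\otimes I)U$ over the first factor, and define $V_G$ likewise. By induction, the left side of (8) equals
$$\mathbb E\operatorname{tr}\big[T^{\otimes(j-1)}(U_G\otimes V_G)\big]\le\gamma^{j-1}\,\mathbb E[\operatorname{tr}U_G\operatorname{tr}V_G]=\gamma^{j-1}\operatorname{tr}[T(U_1\otimes V_1)],$$
where $U_1,V_1$ are the partial traces of $U,V$ over all factors but the first. The case $j=1$ now proves (8).

Take $j=\lceil904k\log(1/\eta)\rceil$. Let $\mathcal K$ consist of the real symmetric matrices of order $k^{2j}$ that, viewed as vectors, are fixed by $T^{\otimes j}$. For $Z\in\mathcal K$ and real unit vectors $a,b$, inequality (8) and $T^2\preceq T$ give
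$$|a^TZb|=|\langle T^{\otimes j}(a\otimes b),Z\rangle|\le\gamma^{j/2}\|Z\|_F\le\eta\|Z\|_F.$$
This is property i).

**Step 3: the pseudo-expectation.** Take the tensor product of $j$ copies of the functional from Step 1, in separate variables $v_1,\dots,v_j$. Its moment matrix is a Kronecker product of PSD matrices. It is therefore nonnegative on squares of polynomials of degree at most $d_0$ in each $v_i$. Substituting
$$y=\bigotimes_{i=1}^j(v_i\otimes v_i)$$
gives a pseudo-expectation in $y$ of level $\lfloor d_0/2\rfloor$.

Since $S$ fixes $v^{\otimes4}$, each entry of $Tv^{\otimes4}-v^{\otimes4}$ is a combination of the entries of $(I-P)(v\otimes v)$ with quadratic coefficients. Now telescope over the $j$ factors. This writes $\|y\|^2-1$ and each entry of $(T^{\otimes j}-I)(yy^T)$ as a sum of multiples of the constraints of Step 1, each term having degree at most four in each $v_i$. So the equations in ii) are satisfied.

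Finally, $\log(k^{2j})\le C_\eta k\log k$ for a constant $C_\eta$. We may thus choose $k$ of order $\log N/\log\log N$ with $k^{2j}\le N$, and pad with zeros. ∎

### A.3 Proof of Lemma 2

Let $X$ satisfy the two conditions of Definition 1. Put $E=XX^T-M^*$ and $S=\mathcal A^*\mathcal A(E)$. Then $\nabla f(X)=SX$ and
$$\nabla^2f(X)[U,U]=\langle S,UU^T\rangle+\tfrac12\|\mathcal A(XU^T+UX^T)\|^2.$$
Let $\sigma$ be the $r$th singular value of $X$, let $v$ be a corresponding unit right singular vector, and put $x=Xv$. The direction $U=wv^T$ gives, for every $w$,
$$-w^TSw\le\xi\|w\|^2+\tfrac12\|\mathcal A(xw^T+wx^T)\|^2. \tag{9}$$

Suppose first that $\sigma^2\le\xi$. Since $xw^T+wx^T\in\mathcal D_r$, the right side of (9) is at most $(1+2\beta)\xi\|w\|^2$. Hence
$$\alpha\|E\|_F^2\le\langle S,E\rangle=\langle SX,X\rangle-\langle S,M^*\rangle\le\xi\|X\|_F+(1+2\beta)\xi\operatorname{tr}M^*.$$

Suppose next that $\sigma^2>\xi$. Then $X$ has rank $r$, and
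$$\|S-QSQ\|_F\le\sqrt2\,\|S(I-Q)\|_F\le\sqrt2\,\xi/\sigma\le\sqrt{2\xi}.$$
Since $QEQ=-\sum_iw_iw_i^T$, inequalities (9) and (5) give
$$\|\mathcal A(E)\|^2=\langle S-QSQ,E\rangle-\sum_iw_i^TSw_i\le\sqrt{2\xi}\,\|E\|_F+\xi\operatorname{tr}M^*+\tfrac\rho2\|\mathcal A(E)\|^2.$$
With $g=(1-\rho/2)\alpha>0$, this implies $\|E\|_F^2\le2\xi/g^2+2\xi\operatorname{tr}M^*/g$. ∎

### A.4 Proof of Lemma 3

**Part i).** Stack the $A_j$ into one matrix $A$, so that $\|A\|\le1$. The matrices $A_jEA_j^T$ are the diagonal blocks of $AEA^T$. Hence
$$\sum_j\|A_jEA_j^T\|_F^2\le\|E\|_F^2. \tag{10}$$
Let $W$ have rank at most two, with eigenvalues $\lambda_1,\lambda_2,0,\dots,0$ and $|\lambda_1|\ge|\lambda_2|$. Since $\|We_0\|^2\le\lambda_1^2$,
$$q(W)+\tfrac23\|W\|_F^2\ge\tfrac13(\lambda_1+2\lambda_2)^2\ge0.$$
Also $q(W)\le\frac23(\lambda_1+\lambda_2)^2$. This is at most $\frac43\|W\|_F^2$, and at most $\frac23\|W\|_F^2$ when $\lambda_1\lambda_2\le0$. Summing these bounds and using (10) proves i).

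**Part ii).** If the common determinant is zero, then $T=0$. Otherwise rescale so that it equals $-1$. Then $T$ has eigenvalues $\pm1$, and $E^2$ has eigenvalues $s$ and $1/s$ for some $s\ge1$. Define
$$\Gamma_j=A_j^TA_j,\quad g_j=A_j^Te_0,\quad\nu_j=g_j^T\operatorname{adj}(\Gamma_j)g_j,\quad\nu=\sum_j\nu_j,\quad G=\sum_jg_jg_j^T.$$
We have $0\preceq G\preceq I$. We also have $\nu_j\le\det\Gamma_j$, because $\det\Gamma_j-\nu_j=\det(\Gamma_j-g_jg_j^T)\ge0$.

For $S\in\mathbb S^2$ with $\det S=-1$, the Cayley–Hamilton theorem gives $S\Gamma_jS=\operatorname{tr}(S\Gamma_j)S+\operatorname{adj}\Gamma_j$. So $W=A_jSA_j^T$ satisfies
$$\|We_0\|^2=W_{00}\operatorname{tr}W+\nu_j,\qquad\|W\|_F^2=(\operatorname{tr}W)^2+2\det\Gamma_j. \tag{11}$$

First take $S=E$. Minimizing over $\operatorname{tr}W$ and using $\|g_j\|\le1$ gives
$$q(W)=\tfrac23(\operatorname{tr}W)^2-W_{00}\operatorname{tr}W-\nu_j\ge-\tfrac38(g_j^TEg_j)^2-\nu_j\ge-\tfrac38g_j^TE^2g_j-\nu_j.$$
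Therefore
$$h(E)\ge s+1/s-\nu-\tfrac38\operatorname{tr}(E^2G). \tag{12}$$

Next take $W_j=A_jTA_j^T$. Put $t_j=\operatorname{tr}W_j$ and $u_j=t_j-(W_j)_{00}$. By (11),
$$h(T)=2-2\nu+\Theta,\qquad\Theta=\sum_j\big(\nu_j+t_ju_j-\tfrac13t_j^2\big). \tag{13}$$
Let $A_j'$ be $A_j$ without row $0$, and put $\mu=2-\operatorname{tr}G$. Then $\sum_j\|A_j'\|_F^2\le\mu$. We bound $\Theta$ in two ways.

For the first bound, (11) and $\nu_j\le\det\Gamma_j$ give
$$\nu_j+t_ju_j\le\|W_j\|_F^2-\|W_je_0\|^2=\|A_j'TA_j^T\|_F^2\le\|A_j'\|_F^2.$$
Hence $\Theta\le\mu$.

For the second bound, (10) and (11) give $\sum_jt_j^2+2\nu\le2$. Moreover, $u_j=\operatorname{tr}(TA_j'^TA_j')$ has modulus at most $\|A_j'\|^2\le1$, so $u_j^2\le\|A_j'\|_F^2$. Hence
$$\Theta\le1+\sum_j\big(t_ju_j-\tfrac56t_j^2\big)\le1+0.3\sum_ju_j^2\le1+0.3\mu.$$
Averaging the two bounds with weights $5/7$ and $2/7$ yields $\Theta\le0.3+0.8\mu$.

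In an eigenbasis of $E$, the diagonal entries $\gamma_1,\gamma_2$ of $G$ lie in $[0,1]$. Thus
$$0.8\mu+\tfrac34\operatorname{tr}(E^2G)=0.8(1-\gamma_1)+\tfrac{3s}4\gamma_1+0.8(1-\gamma_2)+\tfrac3{4s}\gamma_2\le\max\{0.8,\tfrac{3s}4\}+0.8.$$
When we combine (12) and (13), the terms in $\nu$ cancel, and we obtain
$$2h(E)-h(T)\ge2s+2/s-3.1-\max\{0.8,\tfrac{3s}4\}\ge\min\{0.1,\sqrt{10}-3.1\}>0.06.$$
Part i) gives $h(T)\le10/3$. So $2h(E)\ge1.018\,h(T)$, which proves ii). ∎

### A.5 Proof of Theorem 2

The following standard argument reduces the number of measurements.

**Lemma 4.** *Let $\eta\in(0,1)$. Suppose that a linear map $\mathcal A_0$ satisfies $\|\mathcal A_0(M)\|^2\le3\|M\|_F^2$ for all $M\in\mathbb S^n$ of rank at most $2r$. Then some matrix $G$ with $O(nr/\eta^2)$ rows satisfies $\big|\|G\mathcal A_0(M)\|^2-\|\mathcal A_0(M)\|^2\big|\le\eta\|M\|_F^2$ for all such $M$.*

*Proof.* Let $G$ have $m$ rows and independent $N(0,1/m)$ entries. Put
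$$\Phi(M,M')=\langle G\mathcal A_0M,G\mathcal A_0M'\rangle-\langle\mathcal A_0M,\mathcal A_0M'\rangle.$$
The set $\mathcal U$ of symmetric matrices of rank at most $2r$ and unit Frobenius norm has a $1/8$-net of size $e^{O(nr)}$ (Candès and Plan 2010, Lemma 3.1). For a fixed pair in $\mathcal U$, polarization and chi-square concentration give $\Pr(|\Phi|>\eta/2)\le4e^{-\Omega(\eta^2m)}$. So for some $m=O(nr/\eta^2)$, there is a $G$ with $|\Phi|\le\eta/2$ on all pairs from the net.

The difference between a point of $\mathcal U$ and its nearest net point splits into two orthogonal symmetric matrices of rank at most $2r$. Their norms sum to at most $\sqrt2/8$. Hence $\kappa=\max_{\mathcal U\times\mathcal U}|\Phi|$ satisfies $\kappa\le\eta/2+(\sqrt2/4)\kappa$, and $\kappa\le\eta$. ∎

**Step 1: placing the copies.** Fix a small $\eta>0$. Put $N=\lfloor n^{1/7}\rfloor$ and choose an odd prime $p\in(N,2N]$. Let $k$ be the largest power of four with $p^2k\le n$. Then $k\ge N^5/16$, so for large $n$,
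$$2(N+1)k^{-1/4}\le\eta. \tag{14}$$
Take $\mathcal K$ from Lemma 1 and $\mathcal B$ from Example 2. After rotating $\mathbb R^N$, we may assume that $\Sigma=\tilde{\mathbb E}[yy^T]$ is diagonal. Its trace is one.

When $k$ is a power of four, $\mathbb R^k$ has $k/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm k^{-1/2}$ (Calderbank et al. 1997). Choose $N+1$ of them, as the columns of orthogonal matrices $O_0,\dots,O_N$.

Split the first $p^2k$ coordinates of $\mathbb R^n$ into copies of $\mathbb R^k$ indexed by $\mathbb Z_p^2$. Let $\Pi$ be the projector onto these coordinates. Put $s_a=(a,a^2)\in\mathbb Z_p^2$ for $0\le a\le N$. A nonzero difference $s_a-s_{a'}$ determines the pair $(a,a')$.

For $j=(l,i)\in\mathbb Z_p^2\times\{1,\dots,k\}$, define $R_j\in\mathbb R^{n\times(N+1)}$ as follows. Its column $a$ is the $i$th column of $O_a$, placed in copy $l+s_a$. These matrices have the following properties.

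(a) $R_j^TR_j=I$, and $R_{(l,i)}^TR_{(l,i')}=0$ for $i\ne i'$.

(b) For $l\ne l'$, the matrix $R_{(l,i)}^TR_{(l',i')}$ has at most one nonzero entry, equal to $\pm k^{-1/2}$. The existence and position of this entry depend only on $l$ and $l'$.

(c) $\sum_jR_jWR_j^T=(\operatorname{tr}W)\Pi$ for every diagonal $W$.

**Step 2: the operator.** Define $\mathcal R(M)=(R_j^TMR_j)_j$. Property (c) with $W=I$ gives $\|\mathcal R\|\le N+1$. Let $\mathcal C$ be the space of tuples $(W_{(l,i)})$ of symmetric matrices that do not depend on $i$. Its projector $\mathcal J$ averages over $i$.

By (a) and (b), the range of $\mathcal R\mathcal R^*-I$ lies in $\mathcal C$. Hence $\mathcal R_0=(I-\mathcal J)\mathcal R$ satisfies
$$\mathcal R_0\mathcal R^*=I-\mathcal J. \tag{15}$$
Let $\mathcal Q$ be the projector onto $\ker\mathcal R$, and define
$$\mathcal A_0(M)=\big(\mathcal QM,\ \mathcal B\mathcal R_0M\big),$$
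where $\mathcal B$ acts on each member of the tuple.

The matrix $R_jWR_j^T$ is the image under $\mathcal R^*$ of the tuple with $W$ in position $j$ and zeros elsewhere. So $\mathcal Q$ annihilates it, and by (15), $\mathcal R_0$ maps it to a tuple of multiples of $W$. Therefore
$$\mathcal A_0(R_jWR_j^T)\text{ is a linear function of }\mathcal B(W). \tag{16}$$

**Step 3: restriction to a plane.** Let $F\in\mathbb R^{n\times2}$ have orthonormal columns. We show that there is a form $h$ as in Lemma 3, depending on $F$, such that
$$\|\mathcal A_0(FEF^T)\|^2=h(E)+O(\eta)\|E\|_F^2\qquad(E\in\mathbb S^2). \tag{17}$$
Take $\|E\|_F=1$, and put $M=FEF^T$ and $A_j=R_j^TF$. By (c), $\sum_j\|A_j\|_F^2\le2(N+1)$.

Call $j$ *heavy* if $\|A_j\|_F^2\ge k^{-1/4}$, and *light* otherwise. There are at most $2(N+1)k^{1/4}$ heavy indices. The Gram matrix of the heavy $R_j$ has identity diagonal blocks and off-diagonal blocks of norm at most $k^{-1/2}$. By (14), its norm is at most $1+\eta$. Consequently,
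$$\sum_{j\text{ heavy}}A_j^TA_j\preceq(1+\eta)I,\qquad\sum_{j\text{ light}}\|A_jEA_j^T\|_F^2\le\sum_{j\text{ light}}\|A_j\|_F^4\le\eta.$$
In particular, $\|\mathcal RM\|=O(1)$.

Define $h$ using the heavy matrices $A_j/\sqrt{1+\eta}$. We have $|q(W)|\le\frac43\|W\|_F^2$ when $W$ has rank at most two. So (4) and (6) give
$$1-\|\mathcal RM\|^2+\|\mathcal B\mathcal RM\|^2=h(E)+O(\eta). \tag{18}$$

It remains to compare the left side with $\|\mathcal A_0M\|^2$. By (15), the range of $\mathcal R^*$ is the orthogonal sum of $\mathcal R^*\mathcal C^\perp$ and $\mathcal R^*\mathcal C$, and $\mathcal R_0^*\mathcal R_0$ is the projector onto the first summand. Let $\bar M$ be the projection of $M$ onto the second. Then
$$\|\mathcal A_0M\|^2=1-\|\mathcal R_0M\|^2-\|\bar M\|_F^2+\|\mathcal B\mathcal R_0M\|^2.$$

Each $k\times k$ block of a matrix $Z\in\mathcal R^*\mathcal C$ is a multiple of an orthogonal matrix, either $I$ or some $O_aO_{a'}^T$. Thus $\|Z\|^2\le\|Z\|_F^2/k$. As in (4), this gives $\|\bar M\|_F^2\le2/k$. Hence
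$$\|\mathcal RM-\mathcal R_0M\|=\|\mathcal J\mathcal R\bar M\|\le(N+1)\sqrt{2/k}.$$
Since $\|\mathcal B\|^2\le N+2$, condition (14) shows that replacing $\mathcal R_0$ by $\mathcal R$ changes both $\mathcal R_0M$ and $\mathcal B\mathcal R_0M$ by $O(\eta)$ in norm. Both $\mathcal RM$ and $\mathcal B\mathcal RM$ have norm $O(1)$, so (18) proves (17).

Now let $\mathcal A=G\mathcal A_0$ be given by Lemma 4. It has $O(n/\eta^2)$ measurements and still satisfies (16) and (17).

**Step 4: parts i) and ii).** By (17) and Lemma 3 i), $\|\mathcal A(FEF^T)\|^2=(1+O(\eta))h(E)$. The ratio $\beta/\alpha$ in Definition 2 is therefore at most $5+O(\eta)$ on $\mathcal D_1$, and at most $7+O(\eta)$ on matrices of rank at most two. This proves i) for small $\eta$.

For ii), let $M^*=zz^T$ and $x\ne0$, and let $w$ be the component of $z$ orthogonal to $x$. On a plane containing $x$ and $z$, the matrices $xw^T+wx^T$ and $xx^T-zz^T$ both have determinant $-\|x\|^2\|w\|^2$. The first has trace zero. For small $\eta$, Lemma 3 ii) therefore gives (5) with $\rho=1.99$. Lemma 2 applies with $\alpha=1/4$ and $\beta=2$.

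**Step 5: part iii).** Put $z_j=R_je_0$, and substitute $x=R_j(0,y)$ into the pseudo-expectation of Lemma 1. Then
$$xx^T-z_jz_j^T=R_j\big((-1)\oplus yy^T\big)R_j^T.$$
By (16), each entry of $\mathcal A(xx^T-z_jz_j^T)$ is a linear combination of $\|y\|^2-1$ and the entries of $(I-\mathcal P)(yy^T)$. So
$$M_j=R_j(0\oplus\Sigma)R_j^T$$
is a feasible output for the ground truth $z_jz_j^T$ at all levels up to $c\log n/\log\log n$. It is orthogonal to that ground truth.

By (c), $\sum_jM_j=\Pi=\sum_jz_jz_j^T$. For any $C$, the numbers $\langle C,M_j-z_jz_j^T\rangle$ therefore sum to zero, and at least one of them is nonpositive. ∎

### A.6 Proof of Theorem 3

Partition $M\in\mathbb S^n$ into blocks with $M_{11}\in\mathbb S^r$, and put $t_i=\operatorname{tr}M_{ii}$. The operator will approximate the quadratic form
$$H(M)=\tfrac2r(t_1+t_2)^2+\tfrac32\big\|M_{11}-\tfrac{t_1}rI\big\|_F^2+3\sqrt2\,\|M_{12}\|_F^2+3\|M_{22}\|_F^2.$$

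**Step 1: isometry bounds.** Let $M$ have rank at most $2r$. The last three terms of $H(M)$ sum to at most $3\|M\|_F^2$. Also $(\operatorname{tr}M)^2\le2r\|M\|_F^2$, and the factor $2r$ improves to $r$ on $\mathcal D_r$. Hence $H(M)\le7\|M\|_F^2$, and $H(M)\le5\|M\|_F^2$ on $\mathcal D_r$.

We next show that $H(M)\ge\|M\|_F^2$. We have
$$r\big(H(M)-\|M\|_F^2\big)\ge\tfrac12t_1^2+4t_1t_2+2t_2^2+\tfrac r2\|M_{11}\|_F^2+2r\|M_{22}\|_F^2.$$
This is nonnegative if $t_1t_2\ge0$. Otherwise, after changing the sign of $M$ if needed, assume that $t_1>0>t_2$. Suppose that $M_{11}$ has $ur$ positive eigenvalues, where $0<u\le1$. By interlacing, $M_{22}$ has at most $(2-u)r$ negative eigenvalues. By Cauchy–Schwarz, the right side is at least
$$\tfrac12\Big(1+\frac1u\Big)t_1^2+4t_1t_2+2\Big(1+\frac1{2-u}\Big)t_2^2.$$
This form is nonnegative because $\big(1+\frac1u\big)\big(1+\frac1{2-u}\big)=1+\frac3{u(2-u)}\ge4$.

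**Step 2: the operator.** Fix a small $\eta>0$ and apply Lemma 1 with $N=\lfloor n/r\rfloor-1$. Regard $I_r\otimes\mathcal K$ as a subspace of $\mathbb S^{n-r}$ by padding with zeros, and let $\mathcal P_r$ be its projector. Its elements satisfy $\|Z\|^2\le\eta^2\|Z\|_F^2/r$. So $\|\mathcal P_rW\|_F^2\le2\eta^2\|W\|_F^2$ when $W$ has rank at most $2r$. Consider the map
$$M\mapsto\Big(\sqrt{2/r}\,\big(t_1+(1+\eta)t_2\big),\ \sqrt{3/2}\,\big(M_{11}-\tfrac{t_1}rI\big),\ 18^{1/4}M_{12},\ \sqrt3\,(I-\mathcal P_r)M_{22}\Big).$$
Define $\mathcal A$ by keeping the first component and compressing the other three with Lemma 4.

On matrices of rank at most $2r$, we have $t_i^2\le2r\|M\|_F^2$, and therefore
$$\|\mathcal A(M)\|^2=H(M)+O(\eta)\|M\|_F^2=(1+O(\eta))H(M). \tag{19}$$
Together with Step 1, this proves i).

**Step 3: the landscape.** Let $D=(2/3)^{1/4}I_r\oplus3^{-1/4}I_{n-r}$. Substitution gives
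$$H(DMD)=\|M\|_F^2+\frac{t_1^2+4\sqrt2\,t_1t_2+2t_2^2}{3r}.$$
If $\operatorname{tr}M=0$, the fraction is nonpositive. The smallest eigenvalue of the form in its numerator is $(3-\sqrt{33})/2>-1.38$. On $\mathcal D_r$ we have $t_1^2+t_2^2\le r\|M\|_F^2$, so $H(DMD)\ge0.54\|M\|_F^2$ there.

Put $\mathcal A'(M)=\mathcal A(DMD)$. For small $\eta$, equation (19) gives
$$0.53\|E\|_F^2\le\|\mathcal A'(E)\|^2\le6\|E\|_F^2\qquad(E\in\mathcal D_r).$$
It also gives $\|\mathcal A'(T)\|^2\le1.01\|T\|_F^2$ for traceless $T$ of rank at most two.

Use the notation of Lemma 2, with $\sigma=\|x\|$ and $E=XX^T-M^*$. By the Eckart–Young theorem, $XX^T$ is a best approximation of rank at most $r$ to $XX^T+\sigma^2Q$. Hence $\|\sigma^2Q\|_F\le\|E+\sigma^2Q\|_F$, which says that $2\sigma^2\operatorname{tr}(QM^*)\le\|E\|_F^2$. Since each $w_i$ is orthogonal to $x$,
$$\sum_i\|\mathcal A'(xw_i^T+w_ix^T)\|^2\le1.01\cdot2\sigma^2\operatorname{tr}(QM^*)\le1.01\|E\|_F^2\le1.91\|\mathcal A'(E)\|^2.$$
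Lemma 2 shows that $\mathcal A'$ is benign with an absolute constant.

The substitution $X=DX'$ turns problem (2) for $\mathcal A$ and $M^*$ into problem (2) for $\mathcal A'$ and $D^{-1}M^*D^{-1}$. Since $3^{-1/4}I\preceq D\preceq I$, it changes the constant in Definition 1 by at most an absolute factor. This proves ii).

**Step 4: the hierarchy.** For $M^*=I_r\oplus0$, we have $\mathcal A(M^*)=(\sqrt{2r},0)$. Substitute
$$X=(1+\eta)^{-1/2}\begin{pmatrix}0_{r\times r}\\I_r\otimes y\end{pmatrix},$$
padded with zero rows, into the pseudo-expectation of Lemma 1. The result satisfies all the measurements at the stated levels. Its output has trace $r/(1+\eta)$.

The first measurement forces every feasible output $M$ to satisfy
$$(1+\eta)\operatorname{tr}M=r+\eta\operatorname{tr}M_{11}\ge r.$$
So the output just constructed is optimal, and every optimal output has $\langle M,M^*\rangle=\operatorname{tr}M_{11}=0$. ∎
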